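# When Is One More Redundancy Symbol Wasted?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A repetition code of odd length gains nothing from one more bit. We ask for which other redundancy budgets this happens when all codes are allowed and the code may be redesigned for the larger budget. We answer the question for every discrete memoryless channel, every prior on the messages, and every blocklength. For equally likely messages on a $q$-ary symmetric channel, the extra symbol is wasted if and only if a perfect code exists. On the binary symmetric channel we also determine, up to constant factors, the value of a bit that is not wasted. If the optimal error probability at length $n$ is $P\le 1/2$, the next bit lowers it by $\Theta(P\sqrt{\ln(1/P)/n})$, uniformly in the number of messages.**

***Index Terms*—Channel Coding, Finite Blocklength, Perfect Codes, Redundancy Allocation.**

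## I. Introduction

A designer with a limited budget of redundancy needs to know what the next symbol will buy. Sometimes it buys nothing. In their study of repetition coding for machine learning data, Mazooji, Sala, Van den Broeck, and Dolecek [1, Lemma 2] show that on the binary symmetric channel (BSC), $r$ and $r+1$ copies of a bit are equally reliable when $r$ is odd. They use this to rule out allocations that waste bits.

In this work we ask which *budgets* waste a symbol, however they are spent. Let $P_n$ be the smallest average block error probability of any code of length $n$ for a fixed set of messages. When is $P_{n+1}=P_n$?

It is not enough to ask whether an optimal code can be improved by appending a symbol.

**Example 1** *Repeat one bit three times and send a second bit once, over a BSC with crossover probability $0.2$. The code $\{0000,0001,1110,1111\}$ has error probability $0.2832$. It is optimal, since every other word is at distance one from it. No word has two nearest codewords, so no appended bit helps (Lemma 1 below). However, the redesigned code $\{01000,10001,11110,11111\}$ has error probability $0.25248$.*

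We show that a redesign succeeds unless the decoding regions are balls whose radii match the prior (Theorem 1). On the BSC with equally likely messages, a bit is therefore wasted exactly at the parameters of uncoded storage, the odd repetition codes, the Hamming codes, and the Golay code. We then show that a bit is never *almost* wasted. For all other parameters with $P_n\le1/2$, the relative gain $(P_n-P_{n+1})/P_n$ has order $\sqrt{\ln(1/P_n)/n}$ (Theorem 2).

### A. Related work

Perfect and quasi-perfect codes are optimal on the BSC [2, Sec. 5.8]. A perfect code with one added bit is quasi-perfect, so it is classical that perfect parameters waste a bit. In [3], this optimality is extended to symmetric channels and non-uniform sources through the meta-converse of [4]. The sufficiency half of Theorem 1 is a computation of the same kind. Our contributions are the necessity half and Theorem 2, neither of which we have found in the literature.

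Optimal codes with at most four messages are studied in [5], [6]. For general parameters, bounds such as those in [2], [4] are not tight enough to separate $P_n$ from $P_{n+1}$. We compare the two optima without estimating either accurately.

Other papers study the boundaries of decoding regions. The effect of decoder ties is bounded from above in [7], whereas we need a lower bound. Our use of Talagrand's isoperimetric inequality [8] follows an idea of Tillich and Zémor [9], who study a fixed code as the noise level varies. The count in Lemma 5 is a robust relative of the one behind Tits's inequality for Steiner systems.

Section II fixes notation. Section III characterizes wasted symbols, and Section IV finds the value of one bit. Section V describes the decoding regions of codes that appending cannot improve and lists open questions. Section VI concludes.

## II. Preliminaries

Let $W(z|x)$ be a memoryless channel with finite alphabets $\mathcal X$ and $\mathcal Y$. We assume that every output can occur and that the rows of $W$ are not all equal. There are $M\ge2$ messages, with probabilities $p_1\ge\dots\ge p_M>0$.

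A code $C$ of length $n\geq 1$ is a list of words $\mathbf c_m\in\mathcal X^n$, with repeats allowed. The *score* of message $m$ at $\mathbf y\in\mathcal Y^n$ is
$$s_m(\mathbf y)=p_m\prod_i W(y_i|c_{mi}).$$
Maximum a-posteriori (MAP) decoding succeeds with probability $S(C)=\sum_{\mathbf y}\max_m s_m(\mathbf y)$. Thus $P_n=1-\max_C S(C)$, and $P_{n+1}\le P_n$.

Let $\lambda=\max_{z,x,x'}W(z|x)/W(z|x')>1$, with $\lambda=\infty$ if $W$ has a zero entry. For finite $\lambda$, define
$$\mu(z)=\min_xW(z|x),\qquad \omega(z|x)=\frac{W(z|x)}{\mu(z)}\in[1,\lambda],\qquad \sigma=\sum_z\mu(z)<1.$$
We write $\mu(\mathbf y)=\prod_i\mu(y_i)$. Since $\sigma<1$, every input $x$ has $\omega(z|x)>1$ for some $z$.

Call $x$ *sharp* if $\omega(z|x)\in\{1,\lambda\}$ for all $z$, and then let $Y_x=\{z:\omega(z|x)=\lambda\}$. This is a nonempty proper subset of $\mathcal Y$. Its $\mu$-mass is $\alpha=(1-\sigma)/(\lambda-1)$, independently of $x$.

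A word $\mathbf c$ is sharp if all its symbols are. Its *error set* at $\mathbf y$ is $\{i:y_i\notin Y_{c_i}\}$. The *ball* $B(\mathbf c,t)$ consists of the words $\mathbf y$ at which this set has size at most $t$.

On the $q$-ary symmetric channel with symbol error probability $0<\epsilon<1-1/q$, every input is sharp, $Y_x=\{x\}$, and these are the usual Hamming balls. A code is *perfect* if Hamming balls of one radius $t\ge0$ around its codewords partition the space.

## III. Wasted Symbols

### A. Appending a symbol

Call a code *saturated* if no way of appending one symbol to each codeword increases $S(C)$. If $P_{n+1}=P_n$, every optimal code of length $n$ is saturated.

**Lemma 1** *A code is saturated if and only if, at every $\mathbf y$, the largest score is at least $\lambda$ times the second largest. For $\lambda=\infty$, this means that the second largest score is zero.*

*Proof:* Let $a$ have the largest score at $\mathbf y$, and append $x_m$ to $\mathbf c_m$. The contribution of $\mathbf y$ to the success probability becomes
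$$\sum_z\max_m s_m(\mathbf y)W(z|x_m)\ge\sum_z s_a(\mathbf y)W(z|x_a)=s_a(\mathbf y).$$
Equality holds exactly when $s_a(\mathbf y)W(z|x_a)\ge s_m(\mathbf y)W(z|x_m)$ for all $m$ and $z$. Requiring this for all choices of the appended symbols gives the claim. ■

In particular, a saturated code with $\lambda<\infty$ has a unique *winner*, or message of largest score, at every word.

A *$j$-line* $\ell$ is obtained by fixing all output coordinates except the $j$th. We write $\hat s_m(\ell)=p_m\prod_{i\ne j}W(y_i|c_{mi})$. The line is *split* if it has more than one winner.

**Lemma 2** *Let $\lambda<\infty$, let $C$ be saturated, and let $\ell$ be a split $j$-line. For each winner $a$ on $\ell$, the symbol $c_{aj}$ is sharp, and $a$ wins at exactly those words of $\ell$ with $y_j\in Y_{c_{aj}}$. All winners on $\ell$ have the same value of $\hat s_a(\ell)$.*

*Proof:* Take any $\mathbf y,\mathbf y'\in\ell$ with winners $a\ne b$. By Lemma 1,
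$$\lambda^2\le\frac{s_a(\mathbf y)}{s_b(\mathbf y)}\cdot\frac{s_b(\mathbf y')}{s_a(\mathbf y')}
=\frac{\omega(y_j|c_{aj})}{\omega(y_j|c_{bj})}\cdot\frac{\omega(y'_j|c_{bj})}{\omega(y'_j|c_{aj})}\le\lambda^2 .$$
All four ratios therefore equal $\lambda$. Hence $\omega(y_j|c_{aj})=\lambda$, $\omega(y'_j|c_{aj})=1$, and $\hat s_a(\ell)=\hat s_b(\ell)$. ■

### B. Redesigning the code

The next lemma uses the move behind Example 1. We duplicate a coordinate, alter one copy in one codeword, and alter the other copy in another codeword.

**Lemma 3** *Let $\lambda<\infty$ and $P_{n+1}=P_n$, and let $C$ be an optimal code of length $n$ with at least two winners. If $a$ wins on the whole of a $j$-line $\ell$, then $\hat s_a(\ell)\ge\lambda^2\hat s_b(\ell)$ for every $b\ne a$.*

*Proof:* Suppose first that $a$ and $b$ both win on some common $j$-line. By Lemma 2, $Y_{c_{aj}}$ and $Y_{c_{bj}}$ are disjoint. The claim follows from Lemma 1 at a word of $\ell$ with $y_j\in Y_{c_{bj}}$.

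Now suppose there is no such line. Let $x_a=c_{aj}$ if this symbol is sharp, and let $x_a$ be any sharp input otherwise. Define $x_b$ likewise. Choose $z\notin Y_{x_a}$ and $z'\in Y_{x_b}$.

Some line is split, so by Lemma 2, $\mathcal Y$ is partitioned into two or more sets $Y_x$. We can therefore choose sharp inputs $u,v$ with $z'\notin Y_u$ and $z\in Y_v$. Replace coordinate $j$ by two coordinates carrying
$$(x_a,u)\ \text{ for }a,\qquad (v,x_b)\ \text{ for }b,\qquad (c_{mj},c_{mj})\ \text{ for every other }m .$$

To decode, read the other $n-1$ outputs, which specify a $j$-line of the old code. If that line is not split, output its winner. If it is split, its winners have sharp $j$th symbols and include at most one of $a,b$. One of the two new coordinates therefore carries the old symbols of all these winners. Use that coordinate and decode as before.

This decoder succeeds with probability $S(C)=1-P_{n+1}$, so it is a MAP decoder for the new code. It outputs $a$ when the line is $\ell$ and the two new outputs are $(z,z')$. Comparing scores there gives
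$$\hat s_a(\ell)\mu(z)\mu(z')\ge\hat s_b(\ell)\lambda^2\mu(z)\mu(z').\qquad ■$$

### C. The characterization

**Theorem 1** *If $\lambda=\infty$, then $P_{n+1}=P_n$ if and only if $P_n=0$. If $\lambda<\infty$, then $P_{n+1}=P_n$ if and only if at least one of the following holds.*

*(i) $p_1\ge\lambda^{n+1}p_2$.*

*(ii) There are a number $\theta>0$, a set $A$ of messages, sharp words $\mathbf c_a$, and integers $t_a\ge0$ such that the balls $B(\mathbf c_a,t_a)$, $a\in A$, partition $\mathcal Y^n$, and*
$$p_a=\theta\lambda^{t_a}\quad(a\in A),\qquad p_b\le\theta/\lambda\quad(b\notin A).$$

*Proof:* The case $\lambda=\infty$ follows from Lemma 1, so let $\lambda<\infty$. Condition (i) says that always answering message 1 is a MAP rule for every code of length $n+1$. It is thus equivalent to $P_{n+1}=P_n=1-p_1$.

*Necessity.* Suppose that $P_{n+1}=P_n$ and (i) fails. Then an optimal code $C$ has at least two winners. Let $A$ be the set of winners. Call a word a *boundary word* if it lies on a split line. Every $a\in A$ wins at some boundary word.

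Let $a$ win at a boundary word $\mathbf y$. By Lemma 2, $s_a(\mathbf y)=\lambda s_b(\mathbf y)$ for some $b$. If the $j$-line through $\mathbf y$ is not split, Lemma 3 gives $s_a(\mathbf y)/s_b(\mathbf y)\ge\lambda\,\omega(y_j|c_{aj})$. Together with Lemma 2, this shows that
$$\omega(y_j|c_{aj})=\begin{cases}\lambda&\text{if the $j$-line through $\mathbf y$ is split,}\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

Let $i$ be a split direction at $\mathbf y$, and suppose $j$ is an unsplit one. Change $y_j$ to a symbol $z$ with $\omega(z|c_{aj})>1$. The new word is won by $a$, and by (1) it is not a boundary word. Hence $a$ still wins after we also change $y_i$ to a symbol outside $Y_{c_{ai}}$. Call the result $\mathbf y^*$.

Restoring $y_j$ in $\mathbf y^*$ gives a word on the $i$-line through $\mathbf y$ at which $a$ loses. So the $j$-line through $\mathbf y^*$ is split, and $c_{aj}$ is sharp. It follows that the whole word $\mathbf c_a$ is sharp.

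Let $E$ be the error set of $\mathbf c_a$ at $\mathbf y$, and let $t_a=|E|$. For any $j\in E$ and $i\notin E$, we have found a boundary word $\mathbf y^*$, won by $a$, with error set $(E\setminus\{j\})\cup\{i\}$. Repeating this exchange, we reach every set of size $t_a$.

By Lemma 2, changing one coordinate can make $a$ lose only if it adds that coordinate to the error set. Thus winning depends only on the error set and is inherited by subsets. By (1), $a$ loses on every set of size $t_a+1$. The decoding region of $a$ is therefore $B(\mathbf c_a,t_a)$.

At a boundary word won by $a$, we have $s_a(\mathbf y)/\mu(\mathbf y)=p_a\lambda^{n-t_a}$. By Lemma 2, this value is the same for all winners on a split line. Any two words are joined by a chain of lines, so $p_a\lambda^{-t_a}$ is a constant $\theta$ on $A$.

Finally, let $b\notin A$ and fix a boundary word $\mathbf y$. The sets $Y_x$ cover $\mathcal Y$, so we can replace $\mathbf c_b$ by a sharp word whose error set at $\mathbf y$ is empty. The old decoder never outputs $b$ and still attains $P_n$. Hence the modified code is optimal, and the old decoder is a MAP decoder for it. Lemma 1 at $\mathbf y$ gives $\theta\lambda^n\ge\lambda\cdot p_b\lambda^n$. This proves (ii).

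*Sufficiency.* Assume (ii) and put $\tau=\theta\lambda^n$. For any code $C'$ of length $n+1$, let $f_m(\mathbf y)=p_m\prod_i\omega(y_i|c'_{mi})$. Since $\max_mf_m\le\tau+\sum_m(f_m-\tau)_+$,
$$S(C')\le\tau\sigma^{n+1}+\sum_m\Gamma_m,\qquad \Gamma_m=\sum_{\mathbf y}\mu(\mathbf y)\,(f_m(\mathbf y)-\tau)_+ .\tag{2}$$
If $b\notin A$, then $f_b\le\tau$ and $\Gamma_b=0$.

For any convex function $\phi$, bounding $\phi$ by its chord on $[1,\lambda]$ gives
$$\sum_z\mu(z)\phi(\omega(z|x))\le\alpha\phi(\lambda)+(\sigma-\alpha)\phi(1),$$
with equality for sharp $x$. Applying this one coordinate at a time shows that every sharp word maximizes $\Gamma_a$.

For $a\in A$, we evaluate this maximum at $\mathbf c_a$ followed by a sharp symbol. Then $f_a\ge\tau$ when the first $n$ outputs lie in $B(\mathbf c_a,t_a)$, and $f_a\le\tau$ otherwise. Summing over the last output,
$$\Gamma_a\le\sum_{\mathbf y\in B(\mathbf c_a,t_a)}\big(s_a(\mathbf y)-\tau\sigma\mu(\mathbf y)\big).$$
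The balls partition $\mathcal Y^n$, so (2) becomes
$$S(C')\le\sum_{a\in A}\ \sum_{\mathbf y\in B(\mathbf c_a,t_a)}s_a(\mathbf y)\le1-P_n.\qquad ■$$

**Corollary 1** *Let the messages be equally likely.*

*(a) On a $q$-ary symmetric channel, for any integer $q\ge2$, $P_{n+1}=P_n$ if and only if there is a perfect code of length $n$ and size $M$.*

*(b) On the BSC, this happens exactly when $M=2^n$; or $M=2$ and $n$ is odd; or $n=2^r-1$ and $M=2^{n-r}$; or $n=23$ and $M=2^{12}$.*

*(c) If a binary-input channel has $P_{n+1}=P_n>0$, then it becomes a BSC when outputs with equal likelihood ratios are merged.*

*Proof:* Condition (i) fails, and in (ii) all messages lie in $A$ and share one radius, which is less than $n$. This gives (a). The list in (b) is the classification of the parameters of binary perfect codes [10].

In (c), disjoint balls have distinct centers, so both inputs are sharp. The sets $Y_0,Y_1$ are disjoint by the definition of $\mu$, and they have equal $\mu$-mass. They cover $\mathcal Y$, since otherwise some word $(z,\dots,z)$ would lie in no ball. ■

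## IV. The Value of One Bit

In this section the channel is a BSC with crossover probability $0<\epsilon<1/2$, and the messages are equally likely.

**Theorem 2** *There are constants $\kappa_1,\kappa_2>0$, depending only on $\epsilon$, such that the following holds for all $n\geq 1$ and $M\geq 2$. If $P_n\le1/2$ and there is no perfect code of length $n$ and size $M$, then*
$$\kappa_1\sqrt{\frac{\ln(1/P_n)}{n}}\ \le\ \frac{P_n-P_{n+1}}{P_n}\ \le\ \kappa_2\sqrt{\frac{\ln(1/P_n)}{n}} .$$

Write $P=P_n\leq 1/2$, $\Delta=P_n-P_{n+1}$, $N=n+1$, $\lambda=(1-\epsilon)/\epsilon$, and $\rho=2\sqrt{\epsilon(1-\epsilon)}<1$. Let $\mathbf e_i$ be the $i$th unit vector. The constants hidden in $\gtrsim$, and the meaning of "large $n$", depend only on $\epsilon$.

Any decoding region is at least $\lambda^{-n}$ times as likely under another message as under its own. Applying this cyclically to the messages gives
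$$P\ge\lambda^{-n}(1-P)\ge\lambda^{-n}/2.\tag{3}$$

### A. Breaking ties

Let $C$ be an optimal code of length $n$, and let $\bar C$ be its extension by an overall parity bit. For $\mathbf y\in\{0,1\}^N$, let $h(\mathbf y)$ be the distance to $\bar C$, and let
$$w(\mathbf y)=M^{-1}\epsilon^{h(\mathbf y)}(1-\epsilon)^{N-h(\mathbf y)}$$
be the largest score. We extend $w$ to sets by summation. By parity, a codeword that is not nearest to $\mathbf y$ is at distance at least $h(\mathbf y)+2$.

Let $T$ be the set of words with at least two nearest codewords. At $\mathbf y\in T$, call a coordinate *good* if it lies in the error set of exactly one nearest codeword, and *bad* otherwise. Let $\beta(\mathbf y)$ be the fraction of bad coordinates, and set $\beta=0$ outside $T$.

**Lemma 4** $\displaystyle\Delta\ge\frac{1-2\epsilon}{2}\sum_{\mathbf y}w(\mathbf y)\beta(\mathbf y).$

*Proof:* In any code, the codewords nearest to a word $\mathbf v$ receive the same parity bit, and they remain nearest at both extensions of $\mathbf v$. So the largest score at $\mathbf v$ is the sum of the largest scores at its two extensions. In particular, a parity bit does not change the success probability.

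Delete coordinate $j$ from $\bar C$ to obtain a code $C^j$. Since $\bar C$ is also the parity extension of $C^j$, we have $S(C^j)=1-P$.

If $j$ is bad at $\mathbf y\in T$, then deleting $y_j$ gives a word with two nearest codewords in $C^j$. Indeed, either two nearest codewords move to distance $h(\mathbf y)-1$, or all of them stay at distance $h(\mathbf y)$ and the other codewords stay farther away.

Now append independent fair bits to the codewords of $C^j$. At a tied word, two nearest codewords get different bits with probability at least $1/2$. The contribution of that word is then multiplied by $2(1-\epsilon)$. No contribution decreases, so
$$\Delta\ge\frac{1-2\epsilon}2\,w(\{\mathbf y\in T: j\text{ is bad at }\mathbf y\}).$$
Averaging over $j$ proves the lemma. ■

For an extended perfect code, $\beta$ vanishes. We next show that $\beta$ cannot even be small throughout the neighborhood of a tie at an intermediate distance.

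**Lemma 5** *Let $0<\delta<1/4$ and $N\ge8/\delta^3$. If $\mathbf y\in T$ and $\delta N\le h(\mathbf y)\le(1/2-\delta)N$, then*
$$\beta(\mathbf y)+\frac1{N^2}\sum_{i,j}\beta(\mathbf y+\mathbf e_i+\mathbf e_j)\ge\frac{\delta^5}{16}.$$

*Proof:* Put $h=h(\mathbf y)$, and write $E_m$ for the error set of codeword $m$ at $\mathbf y$. We may assume $\beta(\mathbf y)<\delta/2$. The error set of each nearest codeword then contains more than $\delta N/2$ good coordinates, so there are at most $2/\delta$ nearest codewords. We use the following observation.

$(*)$ Let $a\ne b$ be nearest to $\mathbf y$, and let $i\in E_a$ and $j\in E_b$ be good. At $\mathbf y+\mathbf e_i+\mathbf e_j$, codewords $a$ and $b$ are at distance $h$, the other codewords nearest to $\mathbf y$ are at distance $h+2$, and the rest are at distance at least $h$.

Fix nearest codewords $a\ne b$. It suffices to prove that for every good $i\in E_a$,
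$$\sum_j\beta(\mathbf y+\mathbf e_i+\mathbf e_j)\ge\delta^4N/8.\tag{4}$$
If $\beta(\mathbf y+\mathbf e_i+\mathbf e_k)\ge\delta/2$ for all good $k\in E_b$, the sum is at least $\delta^2N/4$ and (4) holds. Otherwise, fix a good $k\in E_b$ such that $\mathbf y'=\mathbf y+\mathbf e_i+\mathbf e_k$ has $\beta(\mathbf y')<\delta/2$. By $(*)$, $\mathbf y'\in T$ and $h(\mathbf y')=h$. So $\mathbf y'$ also has at most $2/\delta$ nearest codewords.

Let $R$ be the set of coordinates outside $E_a\cup E_b$ that are good at both $\mathbf y$ and $\mathbf y'$. Then $|R|\ge N-2h-\delta N\ge\delta N$. Label each $j\in R$ by the pair $(m,m')$ of codewords, nearest to $\mathbf y$ and $\mathbf y'$ respectively, whose error sets contain $j$. This divides $R$ into at most $4/\delta^2$ classes.

Take $j$ in a class $K$ with label $(m,m')$. Neither $m$ nor $m'$ is $a$ or $b$. By $(*)$, $m'$ is not nearest to $\mathbf y$, so $m'\neq m$. Thus $m'$ is at distance $h+2$ from $\mathbf y$ and differs from $\mathbf y$ at $i$ and $k$, as well as on $K$.

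It follows that $m$ and $m'$ are both at distance $h$ from $\mathbf y+\mathbf e_i+\mathbf e_j$. By $(*)$ applied to $a$ and $m$, both are nearest there. Every coordinate of $K\setminus\{j\}$ lies in both of their error sets and is therefore bad. By the Cauchy–Schwarz inequality,
$$N\sum_{j\in R}\beta(\mathbf y+\mathbf e_i+\mathbf e_j)\ge\sum_K|K|(|K|-1)\ge|R|\Big(\frac{\delta^2|R|}4-1\Big)\ge\frac{\delta^4N^2}8 .$$
This is (4). ■

### B. The weight of the ties

Let $U_m$ be the set of words whose unique nearest codeword in $\bar C$ is the $m$th. Let $u_m$ be the probability that the output misses $U_m$ when $m$ is sent. The average of the $u_m$ is at least $P$. We first show that an optimal code does not sacrifice any message.

**Lemma 6** *For large $n$, every message $m$ satisfies*
$$1-u_m\gtrsim1\qquad\text{and}\qquad\ln\frac1{u_m(1-u_m)}\gtrsim\ln\frac1P .$$

*Proof:* For a list $D$ of codewords, let $F(D)=\sum_{\mathbf v}\max_{\mathbf c\in D}W(\mathbf v|\mathbf c)$. A parity bit does not change $F$. Deleting the $m$th codeword from $\bar C$ affects only the words in $U_m$, so deleting $\mathbf c_m$ from $C$ lowers $F$ by at most $1-u_m$.

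Choose a message $a$ whose maximum-likelihood decoding region $V$ for $C$ satisfies $W(V|\mathbf c_a)\ge1-P$. After deleting $\mathbf c_m$, inserting any word $\mathbf x$ raises $F$ by at least
$$\gamma(\mathbf x)=\sum_{\mathbf v\in V}\big(W(\mathbf v|\mathbf x)-W(\mathbf v|\mathbf c_a)\big)_+ .$$
Since $C$ is optimal, $1-u_m\ge\gamma(\mathbf x)$.

Take $\mathbf x=\mathbf c_a+\mathbf e_i$ and average over $i$. For large $n$, the noise has weight at least $\epsilon n/2$ with probability at least $3/4$. Hence
$$1-u_m\ge(\lambda-1)\sum_{\mathbf v\in V}W(\mathbf v|\mathbf c_a)\frac{d(\mathbf v,\mathbf c_a)}n\ge\frac{(\lambda-1)\epsilon}8 .$$

Next take $\mathbf x$ at distance $k=\lfloor\ln(1/P)/(2\ln\lambda)\rfloor$ from $\mathbf c_a$. By (3), $k\le n$ for large $n$. The Bhattacharyya bound shows that the two output distributions have total variation distance at least $1-\rho^k$. Also, $W(V^c|\mathbf x)\le\lambda^kP\le\sqrt P$. Therefore $u_m\le\rho^k+\sqrt P$, which is at most a constant times a fixed positive power of $P$. Together with $u_m(1-u_m)\le1/4$, this gives the second claim. ■

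We use Talagrand's inequality [8] in the following form. Suppose $U\subseteq\{0,1\}^N$ has probability $\nu$ under the product Bernoulli$(\epsilon)$ measure. For $\mathbf x\in U$, let $g(\mathbf x)$ count the neighbors of $\mathbf x$ outside $U$, and set $g=0$ outside $U$. Then
$$\mathbb E\sqrt g\ \gtrsim\ \nu(1-\nu)\sqrt{\ln\frac1{\nu(1-\nu)}} .\tag{5}$$

**Lemma 7** *For large $n$, we have $w(T)\gtrsim P\sqrt{\ln(1/P)/n}$.*

*Proof:* For $\mathbf x\in U_m$, let $g(\mathbf x)$ count its neighbors outside $U_m$. Let $\partial$ be the set of words in $\bigcup_mU_m$ with $g>0$. Apply (5) to each $U_m$, translated by its codeword, and average over $m$. Since $g\le N$, Lemma 6 gives
$$w(\partial)\gtrsim P\sqrt{\ln(1/P)/n}.$$
It remains to show that $w(\partial)\le2\lambda\, w(T)$.

Consider an edge from $\mathbf x\in U_m$ to $\mathbf y=\mathbf x+\mathbf e_i\notin U_m$. At $\mathbf x$, all other codewords are at least two farther away than $m$. Hence $\mathbf y\in T$, codeword $m$ is nearest to $\mathbf y$, the coordinate $i$ is good at $\mathbf y$ and lies in $E_m$, and $w(\mathbf x)=\lambda w(\mathbf y)$. If $\mathbf y$ has $G(\mathbf y)$ good coordinates, at most $G(\mathbf y)$ such edges end there.

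Let $J$ be the union of the sets $E_{m'}\setminus E_m$ over the other codewords $m'$ nearest to $\mathbf y$. For $j\in E_{m'}\setminus E_m$, the word $\mathbf x+\mathbf e_j$ is equidistant from $m$ and $m'$. So $g(\mathbf x)\ge|J|$.

The set $J$ contains every good coordinate outside $E_m$. The good coordinates inside $E_m$ number at most $|E_m\setminus E_{m'}|=|E_{m'}\setminus E_m|\le|J|$. Hence $g(\mathbf x)\ge G(\mathbf y)/2$. Summing over all such edges,
$$w(\partial)=\sum_{(\mathbf x,\mathbf y)}\frac{w(\mathbf x)}{g(\mathbf x)}\le\sum_{(\mathbf x,\mathbf y)}\frac{2\lambda\, w(\mathbf y)}{G(\mathbf y)}\le2\lambda\, w(T).\qquad ■$$

### C. Proof of Theorem 2

*Lower bound.* First let $M\ge3$ and let $n$ be large. Fix $0<\delta\le\epsilon/2$ so small that $\epsilon^{-2\delta}\le e^{\epsilon^2/4}$ and $\lambda^\delta\le\rho^{-1/6}$. Let
$$T'=\{\mathbf y\in T:\ \delta N\le h(\mathbf y)\le(1/2-\delta)N\}.$$
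Multiply the inequality of Lemma 5 by $w(\mathbf y)$ and sum over $T'$. Since $w(\mathbf y)\le\lambda^2w(\mathbf y+\mathbf e_i+\mathbf e_j)$, Lemma 4 gives
$$\Delta\ge\frac{(1-2\epsilon)\delta^5}{32(1+\lambda^2)}\,w(T').$$
By Lemma 7, it now suffices to show that $w(T\setminus T')/P$ is exponentially small in $n$, uniformly in $M$.

A codeword nearest to a tie with $h<\delta N$ has another codeword within distance $2\delta N$. The codewords are distinct, since every $U_m$ is nonempty by Lemma 6. Such a message is misdecoded whenever all the differing bits flip, which has probability at least $\epsilon^{2\delta N}$. These messages therefore form a fraction at most $P\epsilon^{-2\delta N}$ of the code. By Hoeffding's inequality, the ties with $h<\delta N$ have total weight at most
$$P\epsilon^{-2\delta N}e^{-\epsilon^2N/2}\le Pe^{-\epsilon^2N/4}.$$

The words with $h>(1/2-\delta)N$ have total weight at most
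$$2^N\epsilon^{(1/2-\delta)N}(1-\epsilon)^{(1/2+\delta)N}=(\rho\lambda^\delta)^N\le\rho^{5N/6}.$$
To compare this with $P$, note that among any three codewords of $C$, some two are at distance $d\le2n/3$. Choosing greedily, we find at least $\lfloor(M-1)/2\rfloor\ge M/4$ disjoint such pairs. The error probabilities of the two messages in a pair sum to at least
$$\binom d{\lceil d/2\rceil}\epsilon^{\lceil d/2\rceil}(1-\epsilon)^{\lfloor d/2\rfloor}\ge\frac{\rho^d}{(d+1)\sqrt\lambda}.$$
Thus $P\gtrsim\rho^{2n/3}/n$, and $\rho^{5N/6}/P$ is exponentially small, as required.

Next let $M=2$. Repetition is optimal, and $n$ is even because no perfect code exists. If $\pi$ is the probability of a tie, then $\Delta=(1/2-\epsilon)\pi$ and $P\le\pi\sum_{k\ge0}\lambda^{-k}$. So $\Delta\gtrsim P$, which suffices by (3).

Finally, $P\le1/2$ forces $M\le2^{n+1}$, so only finitely many pairs $(n,M)$ remain. For these, $\Delta>0$ by Corollary 1, and we decrease $\kappa_1$ accordingly.

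*Upper bound.* Take an optimal code of length $N$, and break ties in favor of the smallest index. For each message, the error event is then increasing in the noise vector $\mathbf Z$. Call $j$ *pivotal* if flipping $Z_j$ changes whether an error occurs.

If we delete coordinate $j$ and let the decoder replace it by 0, the error probability grows by at most $\Pr(j\text{ is pivotal})$. Put $X=\sum_j(Z_j-\epsilon)$. The Margulis–Russo identity for increasing events gives
$$N\Delta\le\sum_j\Pr(j\text{ is pivotal})=\frac{P_N\,\mathbb E[X\mid\text{error}]}{\epsilon(1-\epsilon)} .$$
By Jensen's inequality and Hoeffding's lemma,
$$P_N\exp\big(s\,\mathbb E[X\mid\text{error}]\big)\le\mathbb Ee^{sX}\le e^{s^2N/8}\qquad(s>0).$$
Optimizing $s$ yields $\mathbb E[X\mid\text{error}]\le\sqrt{(N/2)\ln(1/P_N)}$. The function $x\sqrt{\ln(1/x)}$ is increasing on $(0,1/2]$, so we may take $\kappa_2=1/(\sqrt2\,\epsilon(1-\epsilon))$. ■

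**Corollary 2** *For every rate $R$ below the capacity of the BSC, there is an $\eta>0$ such that $P_{n+1}\le(1-\eta)P_n$ for all sufficiently large $n$ and all $3\le M\le2^{Rn}$.*

*Proof:* The random coding bound [2] makes $P_n$ exponentially small, uniformly in these $M$. For sufficiently large $n$, no parameters in Corollary 1(b) lie in this range. Apply Theorem 2. ■

## V. Other Applications and Future Work

Stored data cannot always be re-encoded, so saturated codes are of interest in their own right. Under a uniform prior, every repetition allocation of [1] with only odd entries is saturated. The error patterns it corrects form a partition matroid. This is a case of a general fact.

**Theorem 3** *A nonempty family $\mathcal I$ of subsets of $\{1,\dots,n\}$ is the set of error patterns corrected for some message of a saturated code on the BSC, under some prior, if and only if it is the family of independent sets of a matroid.*

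*Proof:* Identify words with their supports, and let the message be $a$, with $\mathbf c_a=\emptyset$. By Lemma 2, $\mathcal I$ is closed under taking subsets. By the circuit elimination axiom, it suffices to show that if $I\in\mathcal I$ and $J=I\cup\{i\}\notin\mathcal I$, then $J$ contains only one minimal non-member.

Let $b$ win at $J$, so that $s_b(J)=\lambda s_a(J)$, and put $K=J\cap\mathbf c_b$. The ratio $s_b/s_a$ is the same at $K$ as at $J$, so $K\notin\mathcal I$.

For $j\in K$, we have $s_a=\lambda s_b$ at $J\setminus\{j\}$, so the $j$-line through $J$ is split. By Lemma 2, the winner at $J\setminus\{j\}$ has score $\lambda s_b$ there, and hence is $a$. Every non-member inside $J$ therefore contains $K$.

Conversely, let $r$ be the rank function of a matroid. Take as codewords all unions of circuits, including $\emptyset$, and give $\mathbf c$ a prior proportional to $\lambda^{-r(\mathbf c)}$. Its score at $\mathbf y$ is proportional to $\lambda^{-r(\mathbf c)-|\mathbf y\triangle\mathbf c|}$, and
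$$r(\mathbf c)+|\mathbf y\triangle\mathbf c|\ \ge\ r(\mathbf y\cap\mathbf c)+|\mathbf y\setminus\mathbf c|\ \ge\ r(\mathbf y).$$
Equality holds throughout exactly when $\mathbf c$ is the union of the circuits in $\mathbf y$. The exponents are integers, so the code is saturated by Lemma 1. The codeword $\emptyset$ wins exactly at the independent sets. If there are no circuits, we add a second message of sufficiently small probability. ■

Several questions remain open.

- Which matroids occur when the messages are equally likely?
- Which budgets waste a symbol under the maximal error criterion, with feedback, or under the prediction loss of [1]?
- What is the analogue of Theorem 2 for other channels, and what are its best constants?

## VI. Conclusion

We determined when one more symbol of redundancy fails to lower the optimal error probability. Apart from zero-error codes and priors that overwhelm the channel, this happens exactly when balls matched to the prior tile the output space. The useless even repetition is thus a consequence of the odd repetition code being perfect. On the BSC with equally likely messages and error probability at most one half, every other bit gives a gain whose order depends only on the current length and error probability.
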